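# Propagators of centered difference schemes on generic moving domains: reflection law and singular value distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbounded Generalized Locally Toeplitz (GLT) sequences were introduced with the aim of carrying spectral information through the time steps of a scheme on a moving domain. We do this for the whole propagator, which is a product of a diverging number of matrices of varying size. We treat scalar finite difference schemes with real principal symbol, smooth coefficients, mesh size $1/n$ and time step $o(n^{-3/2})$. The domains have finite measure and may be unbounded. Their boundary is piecewise smooth and moves at almost every point.

We show that a wave packet hitting the boundary nondegenerately splits into finitely many packets, whose amplitudes form an explicit Cauchy matrix. In this setting the singular value distributions of the propagators converge in Cesàro mean. If the network of reflected rays has no cycles, they converge, and the limit is described by an explicit operator on trees, which takes the place of the GLT symbol. If moreover the space-time boundary has finite area, the mass of the limit at zero is given by a minimal cut. We prove that cycles are absent for almost every perturbation of a smooth motion and, for nondegenerate constant-coefficient schemes, for all curved semialgebraic motions in our class.

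*Keywords:* Moving domains, GLT theory, singular value distribution, finite differences, Gaussian beams, Wiener–Hopf factorization.

## 1. Introduction

The theory of GLT sequences [8] attaches a symbol to the matrices produced by a discretization and reads their asymptotic singular values from it. Reduced GLT sequences [3] cover bounded domains. Adriani and Schiavoni-Piazza [1] constructed the algebra of unbounded GLT (uGLT) sequences over every open set with finite measure and negligible boundary. Their motivation, explained in their introduction and in item (d) of their open problems, is the spectral analysis of evolution equations on a moving domain $\Omega(t)$.

The matrix that contains the whole evolution is the *propagator* $M_n$. It maps the initial datum on the grid of $\Omega(0)$ to the numerical solution on the grid of $\Omega(T)$. Each time step applies a uGLT matrix and then the restriction and extension maps of [1]: nodes that have left the domain are discarded, and new nodes receive the value zero. Since the number of factors diverges, the algebra properties say nothing about $M_n$, and multiplying the symbols gives a wrong answer (Example 7.1).

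We consider schemes for
$$u'=\big(-\mathrm in H_n(t)+B_n(t)\big)u,$$
where $H_n(t)$ and $B_n(t)$ are banded, with symbols $f(t,x,\theta)\in\mathbb R$ and $b(t,x,\theta)\in\mathbb C$. Centered differences of any order for a transport equation are the basic example. **Throughout the paper the coefficients are smooth, the time step is $o(n^{-3/2})$, and the motion is admissible** (Definition 2.1). Admissibility allows unbounded domains, corners and changes of topology, but it excludes walls at rest.

Away from the boundary, waves follow the *rays* $\dot x=\partial_\theta f$, $\dot\theta=-\partial_xf$. Let $\tau(x)$ be the time at which the boundary crosses $x$, and let $w=\nabla\tau$. A reflection conserves $\theta-fw$ modulo $2\pi$. In the nondegenerate case, which we call a *regular vertex*, an odd number of rays share this quantity at a given boundary point. We label their values of $f$ as
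$$\lambda_0<\mu_1<\lambda_1<\dots<\mu_r<\lambda_r .$$
Where the domain grows, the $\mu$-rays arrive and the $\lambda$-rays leave. Where it shrinks, the roles are exchanged. With $F_\lambda(E)=\prod_j(E-\lambda_j)$ and $F_\mu(E)=\prod_k(E-\mu_k)$, set
$$C(\lambda_j,\mu_k)=C(\mu_k,\lambda_j)=\frac{\sqrt{\alpha_j\beta_k}}{\lambda_j-\mu_k},\qquad \alpha_j=\left|\frac{F_\mu(\lambda_j)}{F_\lambda'(\lambda_j)}\right|,\quad \beta_k=\left|\frac{F_\lambda(\mu_k)}{F_\mu'(\mu_k)}\right|. \tag{1.1}$$
Up to phases, these are the inner products between the eigenvectors of a Hermitian matrix with eigenvalues $\lambda_j$ and those of a principal submatrix with eigenvalues $\mu_k$ (see [9]). The *amplitude* $\operatorname{amp}(\gamma)$ of a broken ray $\gamma$ is the product of the numbers (1.1) over its reflections, multiplied by $\exp\int_\gamma\operatorname{Re}b\,dt$.

**Theorem 1.1 (Reflection law).** *Let $\Psi$ be a normalized Gaussian packet centered at $z\in\Omega(0)\times\mathbb T^d$. Suppose that the broken rays issuing from $z$ meet the boundary finitely many times in total during $[0,T]$, always at regular vertices. Then, in $\ell^2$,*
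$$M_n\Psi=\sum_\gamma \operatorname{amp}(\gamma)\,\Psi_\gamma+o(1).$$
*Here $\gamma$ runs over the broken rays from $z$ that reach time $T$, and $\Psi_\gamma$ is a normalized Gaussian packet centered at the end of $\gamma$.*

Ray segments and vertices form a graph. We call the motion *acyclic* if almost every connected component is a tree. On each tree, the amplitudes of the broken rays from time $0$ to time $T$ form a bounded, possibly infinite, matrix $\mathcal K$. This is the symbol of the propagator. Let $d_n$ be the number of columns of $M_n$, and let $\sigma_1,\dots,\sigma_{d_n}$ denote the singular values.

**Theorem 1.2 (Singular value distribution).**

1. *For every admissible motion, the measures $\nu_n=d_n^{-1}\sum_i\delta_{\sigma_i(M_n)}$ converge weakly in Cesàro mean.*
2. *Suppose that the motion is also acyclic. Let $\{A_n\}_n$ and $\{A'_n\}_n$ be uGLT sequences over $\Omega(0)$ and $\Omega(T)$ with bounded symbols $a$ and $a'$. Then, for every $F\in C_c(\mathbb R)$,*
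$$\lim_{n\to\infty}\frac1{d_n}\sum_{i=1}^{d_n}F\big(\sigma_i(A_n'M_nA_n)\big)=\frac1{\mathcal L^d(\Omega(0))}\int_{\Omega(0)\times\mathbb T^d}\big\langle F(|a'\mathcal Ka|)\delta_z,\delta_z\big\rangle\,dz. \tag{1.2}$$
*In particular, $\nu_n$ converges weakly to a measure $\nu$.*

The next result counts the degrees of freedom that the scheme transmits. A *cut* is a measurable set of ray segments that meets almost every broken ray from time $0$ to time $T$. Its size is its Liouville measure $\mathfrak m$.

**Theorem 1.3 (Minimal cut).** *If the motion is admissible and acyclic, and its space-time boundary has finite area, then*
$$\mathcal L^d(\Omega(0))\,\nu\big((0,\infty)\big)=\min\{\mathfrak m(\mathcal F):\ \mathcal F\text{ is a cut}\}.$$

Finally, acyclicity is typical, and it can be verified for concrete motions.

**Theorem 1.4 (Acyclic motions).**

1. *Fix $f$. Let $\varrho\in C^\infty(\mathbb R^{1+d})$ be such that, for $0\le t\le T$, the set $\{\varrho(t,\cdot)>-1\}$ has finite measure and $\{\varrho(t,\cdot)>1\}\ne\emptyset$. For almost every perturbation $\varrho_\omega$ of the form (6.1), the motion $\{\varrho_\omega>0\}$ is admissible and acyclic.*
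2. *Let $f=f(\theta)$ with $\det f''\not\equiv0$. Consider an admissible semialgebraic motion which is curved, meaning that $w$ is neither constant nor confined to a linear hyperplane on any open piece of the space-time boundary. Then the motion is acyclic.*

Parasitic reflection at a fixed grid boundary is classical in numerical analysis [15], and diffraction at a fixed staircase has been studied in lattice physics [11]. Work on Cartesian schemes for moving domains, such as [16], addresses stability and accuracy. We know of no earlier computation of the singular value distribution of their propagators. The closest asymptotic theory is that of ray-splitting billiards by Jakobson, Safarov and Strohmaier [10], where the interfaces are fixed and the evolution is unitary. They assume that trajectories with infinitely many reflections in finite time start from a null set. Here a trace norm estimate makes this assumption unnecessary.

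Several tools come from elsewhere. Gaussian beams and their matching at a boundary follow Ralston [13]; see [4] for finite differences. Wiener–Hopf factorization for a front moving through a lattice, with energy ratios expressed through real zeros, goes back to the theory of lattice fracture [14]. Theorem 1.3 is related to the rank formula for random trees in [5], and its proof adapts the optimality certificate of matroid intersection. Theorem 1.4 uses transversality in the manner of [12], together with Ax's theorem [2].

Section 2 fixes the setting. Section 3 constructs the network of rays and the symbol $\mathcal K$. The reflection law is proved in Section 4, Theorems 1.2 and 1.3 in Section 5, and Theorem 1.4 in Section 6. Section 7 contains examples, and Section 8 lists open problems.

## 2. Notation and preliminaries

### 2.1. Moving domains and their grids

The torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, $d\geq1$, carries its probability measure $d\theta$. We write $z=(x,\theta)$ and $dz=dx\,d\theta$. A *motion* is an open set $\mathcal Q\subset\mathbb R\times\mathbb R^d$. Its slices are $\Omega(t)=\{x:(t,x)\in\mathcal Q\}$, and $X(t)=\Omega(t)\times\mathbb T^d$.

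**Definition 2.1.** A motion is *admissible* if $\Omega(t)$ has finite measure for $0\le t\le T$, is nonempty for $t=0,T$, and $\partial\mathcal Q\cap\{0\le t\le T\}$ is a disjoint union $Z\cup\Sigma$ with the following properties.

1. $Z$ is closed and has Hausdorff measure $\mathcal H^d(Z)=0$.
2. $\Sigma\subset\{0<t<T\}$, and bounded parts of $\Sigma$ have finite $\mathcal H^d$-measure.
3. Near each $q\in\Sigma$ there is a smooth function $\tau$ such that $\mathcal Q=\{t>\tau(x)\}$ (*advancing point*) or $\mathcal Q=\{t<\tau(x)\}$ (*receding point*).

We use $x$ as a local coordinate on $\Sigma$ and put $w=\nabla\tau$. Where the boundary has finite nonzero normal velocity, $w$ is the unit normal divided by this velocity.

We use the grids of [1], rescaled by $n$:
$$\Lambda_n(t)=\{k\in\mathbb Z^d:\ k/n+(-1/n,1/n)^d\subset\Omega(t)\}.$$
They are finite, and $d_n=\#\Lambda_n(0)$ satisfies $d_n/n^d\to\mathcal L^d(\Omega(0))$ [1, Lemma 6.3]. Matrices are regarded as operators on $\ell^2(\mathbb Z^d)$, extended by zero. We give the shift $u(k)\mapsto u(k+m)$ the symbol $\mathrm e^{\mathrm im\cdot\theta}$, which differs from [1] by $\theta\mapsto-\theta$.

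We need the following facts from [1, Theorems 1.1 and 1.2, Sections 6 and 7.1]. A uGLT sequence has the singular value distribution of its symbol. Banded matrices whose diagonals are sampled from functions in $C_c(\Omega)$ form uGLT sequences. Convergence in measure of symbols is equivalent to convergence as an approximating class of sequences (a.c.s.), that is, up to corrections of small norm and small relative rank.

### 2.2. The scheme

Let $f=\sum_mf_m(t,x)\mathrm e^{\mathrm im\cdot\theta}$ and $b=\sum_mb_m(t,x)\mathrm e^{\mathrm im\cdot\theta}$ be finite sums, with $f$ real. The coefficients are smooth on $\mathbb R^{1+d}$ and bounded with all their derivatives. Put
$$(H_n(t)u)(k)=\sum_mf_m\Big(t,\frac{k+m/2}n\Big)u(k+m),$$
define $B_n(t)$ from $b$ in the same way, and set $L_n=-\mathrm inH_n+B_n$. Note that $H_n$ is Hermitian. For example, centered differences for $u_t+c(t,x)\cdot\nabla u=0$ give $f=\sum_lc_l\sin\theta_l$ and $b=\frac12\sum_l\partial_lc_l\cos\theta_l$, up to an irrelevant term of norm $O(1/n)$ in $L_n$.

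Let the time step $h=h_n$ divide $T$ and satisfy $n^{3/2}h\to0$. Let $P_j$ be the projection onto $\ell^2(\Lambda_n(jh))$, and let $L_{n,j}=P_jL_n(jh)P_j$. The propagator is the Crank–Nicolson product
$$M_n=\prod_{0\le j<T/h}P_{j+1}\big(I-\tfrac h2L_{n,j}\big)^{-1}\big(I+\tfrac h2L_{n,j}\big)P_j ,$$
with later factors on the left.

Set $P(t)=P_{\lfloor t/h\rfloor}$, and call the corresponding nodes *active*. Let $U(t,s)$ be the evolution operator of $u'=P(t)L_n(t)P(t)u$, where $u$ is replaced by $P(t)u$ at each jump of $P$. Then $\|U(t,s)\|\le \mathrm e^{C(t-s)}$. One Crank–Nicolson step differs from the exact step by $O(n^3h^3+nh^2)=o(h)$. Hence $\|M_n-U(T,0)\|\to0$, and from now on we take $M_n=U(T,0)$.

The adjoint $U(t,s)^*$ is an evolution of the same kind in reversed time, with $(f,b)$ replaced by $(-f,\bar b)$.

The following variant of Duhamel's estimate is suited to errors that are large but brief.

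**Lemma 2.2.** *Suppose that a forcing term, which may include jumps of the solution, acts during $[t_-,t_+]$. Let $R(k)$ be the total mass in time of its modulus at the node $k$. Then it changes the solution at time $t_+$ by at most $C(1+n(t_+-t_-))^{1/2}\|R\|_{\ell^2}$.*

*Proof.* Divide the interval into $J\le1+n(t_+-t_-)$ pieces of length at most $1/n$, and write $R=\sum_jR_j$ accordingly. Let $D$ be a fixed banded Toeplitz matrix that dominates $L_n/n$ entrywise in modulus. Within one piece, $U(t,s)$ is dominated entrywise by the bounded operator $\mathrm e^D$. The $j$-th piece therefore contributes at most $C\|R_j\|$. Since $R_j\ge0$, we have $\sum_j\|R_j\|\le J^{1/2}(\sum_j\|R_j\|^2)^{1/2}\le J^{1/2}\|R\|$. ∎

### 2.3. Gaussian packets and beams

A *Gaussian packet* centered at $(x_0,\theta_0)$ is a sequence of vectors
$$\Psi(k)=n^{-d/4}A\,\mathrm e^{\mathrm in\phi(k/n)},\qquad \phi(x)=S+\theta_0\cdot\xi+\tfrac12\,\xi\cdot\Gamma\xi,\quad \xi=x-x_0 .$$
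Here $S\in\mathbb R$, $\Gamma$ is complex symmetric with $\operatorname{Im}\Gamma>0$, and the parameters do not depend on $n$. The lift of $\theta_0$ to $\mathbb R^d$ can be changed freely, because adding $2\pi m\cdot x$ to $\phi$ does not change $\Psi$.

Poisson summation gives
$$\|\Psi\|^2\to\pi^{d/2}|A|^2(\det\operatorname{Im}\Gamma)^{-1/2},\qquad |\langle\Psi,\Psi'\rangle|\le C\mathrm e^{-cn\operatorname{dist}(z,z')^2}, \tag{2.1}$$
where $z,z'\in\mathbb R^d\times\mathbb T^d$ are the centers. If $z=z'$, it gives $\langle\Psi,\Psi'\rangle=c'\mathrm e^{\mathrm inS'}+o(1)$ with constants $c'\in\mathbb C$ and $S'\in\mathbb R$. We call $\Psi$ *normalized* if $\|\Psi\|\to1$. A banded matrix with bounded continuous coefficients multiplies $\Psi$ by the value of its symbol at the center, up to $o(1)$.

A *beam* is a family of packets $\Psi(t)$ whose center follows a ray and whose parameters satisfy
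$$\dot S=\theta\cdot\dot x-f,\qquad \dot\Gamma=-f_{xx}-f_{x\theta}\Gamma-\Gamma f_{\theta x}-\Gamma f_{\theta\theta}\Gamma,\qquad \dot A=\big(-\tfrac12\operatorname{tr}(f_{x\theta}+f_{\theta\theta}\Gamma)+\mathrm i\operatorname{Im}b\big)A .$$
The Riccati equation has a global solution with $\operatorname{Im}\Gamma>0$, and $\partial_t\phi+f(t,x,\nabla\phi)=O(|\xi|^3)$ [13]. Taylor expansion of the stencil gives, for bounded $\xi$,
$$\frac{H_n\Psi}{\Psi}=f(t,x,\nabla\phi)-\frac{\mathrm i}{2n}\operatorname{tr}(f_{x\theta}+f_{\theta\theta}\Gamma)+O\big(n^{-1}|\xi|+n^{-2}\big).$$
Therefore
$$(\partial_t+\mathrm inH_n)\Psi=\mathrm i(\operatorname{Im}b)\Psi+O_{\ell^2}(n^{-1/2}), \tag{2.2}$$
with $b$ evaluated on the ray. In particular, a normalized beam remains normalized.

Fix $\varepsilon=1/100$ and $\ell_n=n^{-1/2+\varepsilon}$. Cutting a beam off smoothly at distance $c\ell_n$ from its center produces errors $O(n^{-\infty})$. So, if all nodes within this distance of the ray are active during $[s,t]$, Duhamel's formula gives
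$$U(t,s)\Psi(s)=\mathrm e^{\int_s^t\operatorname{Re}b}\,\Psi(t)+o(1),\qquad U(t,s)^*\Psi(t)=\mathrm e^{\int_s^t\operatorname{Re}b}\,\Psi(s)+o(1). \tag{2.3}$$

## 3. The network of rays

### 3.1. Vertices and edges

For $q\in\Sigma$, define $\Pi_q:\mathbb T^d\to\mathbb T^d$ by $\Pi_q(\theta)=\theta-f(q,\theta)w(q)$. Its Jacobian is $1-w\cdot\partial_\theta f$. A *regular vertex* is a pair $v=(q,\eta)$ in which $\eta$ is a regular value of $\Pi_q$.

The preimages of $\eta$ are the points $\theta_E=\eta+Ew$, where $E$ is a real zero of
$$g(E)=f(q,\eta+Ew)-E .$$
Different zeros give different points of $\mathbb T^d$, since $f(q,\theta_E)=E$. The Jacobian at $\theta_E$ is $-g'(E)$, so the zeros are simple. As $g(E)=-E+O(1)$, they can be labelled $\lambda_0<\mu_1<\dots<\mu_r<\lambda_r$, with $g'(\lambda_j)<0<g'(\mu_k)$.

Along the ray through $(q,\theta_E)$, the derivative of $t-\tau(x(t))$ at $q$ is $-g'(E)$. Thus at an advancing point the $\mu$-rays are *incoming* (they lie in $\mathcal Q$ just before $q$) and the $\lambda$-rays are *outgoing*. At a receding point the opposite holds. Let $C_v$ be the matrix (1.1), with rows indexed by outgoing rays and columns by incoming rays.

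**Lemma 3.1.** *$C_v$ is an isometry at an advancing point and the adjoint of an isometry at a receding point. All its minors are nonzero.*

*Proof.* By interlacing, $F_\mu/F_\lambda=\sum_j\alpha_j/(E-\lambda_j)$. Evaluating this function and its derivative at $\mu_k$ gives
$$\sum_j\frac{\alpha_j}{\lambda_j-\mu_k}=0,\qquad\sum_j\frac{\alpha_j}{(\lambda_j-\mu_k)^2}=\frac1{\beta_k}.$$
The second identity normalizes the vectors $(C(\lambda_j,\mu_k))_j$. Subtracting two instances of the first shows that they are orthogonal. The minors are nonzero by Cauchy's determinant formula. ∎

An *edge* is a maximal segment of a ray lying over $\mathcal Q\cap\{0\le t\le T\}$. It is *initial* if it contains a point at time $0$, and *final* if it contains a point at time $T$. We identify these edges with the points of $X(0)$ and $X(T)$. A *broken ray* is a finite path of edges, directed by time, in which consecutive edges meet at a regular vertex.

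The rays in $\mathbb R^d\times\mathbb T^d$ form a $2d$-dimensional manifold. It carries the Liouville measure $dz$, which can be computed at any time. For a set $\mathcal F$ of edges, let $\mathfrak m(\mathcal F)$ be the integral over all rays of the number of their edges that belong to $\mathcal F$.

**Lemma 3.2.**

1. *The map sending an edge to a regular vertex at one of its ends is a local diffeomorphism taking $\mathfrak m$ to $dx\,d\eta$.*
2. *The edges with an end over $\Sigma'\subset\Sigma$ have measure at most $C\mathcal H^d(\Sigma')$.*
3. *The union of the connected components that meet a null set of edges is null. In almost every component, all the ends lying over $\partial\mathcal Q$ are regular vertices.*

*Proof.* The flux of the divergence-free field $(1,\partial_\theta f,-\partial_xf)$ through $\Sigma\times\mathbb T^d$ is $|1-w\cdot\partial_\theta f|\,dx\,d\theta=dx\,d\eta$. This proves (1). It also proves (2), since the area element of $\Sigma$ is $(1+|w|^2)^{1/2}dx$.

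By (1), passing from an edge to an adjacent one is described by countably many measure-preserving maps, which gives the first part of (3). The rays meeting $Z\times\mathbb T^d$ form a null set, because $\mathcal H^{2d}(Z\times\mathbb T^d)=0$. The rays meeting $\Sigma$ at a critical value of $\Pi_q$ form a null set by Sard's theorem and the flux formula. ∎

We discard the exceptional components from now on.

### 3.2. The symbol of the propagator

Assume that the motion is acyclic, and fix a component. For an initial edge $z$ and a final edge $z'$ in it, set
$$\mathcal K(z',z)=\begin{cases}\operatorname{amp}(\gamma)&\text{if a broken ray }\gamma\text{ goes from }z\text{ to }z',\\0&\text{otherwise.}\end{cases}$$
There is at most one such $\gamma$. In (1.2), $\mathcal K$ is the matrix of the component of $z$, the symbols $a$ and $a'$ act as diagonal matrices, and $\delta_z$ is a basis vector.

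**Lemma 3.3.** *The norm of $\mathcal K$ between the $\ell^2$ spaces is at most $\mathrm e^{T\|b\|_\infty}$. The same bound holds if each edge carries an additional factor in $[0,1]$, or if the broken rays are stopped at a time $t$ at which the component has no vertex.*

*Proof.* Take a finite submatrix, and keep only the finitely many edges on the broken rays that contribute to it. Going through the vertices in chronological order factors the submatrix into two kinds of matrices. The first kind is diagonal, and the product of these norms is at most $\mathrm e^{T\|b\|_\infty}$. The second kind is $C\oplus I$, with $C$ a submatrix of some $C_v$, and is a contraction by Lemma 3.1. ∎

## 4. Reflection at a moving boundary

Fix a regular vertex $v=(q,\eta)$ with $q=(t_0,x_0)$, and lift $\eta$ to $\mathbb R^d$.

### 4.1. The flat model

Freeze the coefficients and $w$ at $q$, and look for a solution $\mathrm e^{\mathrm ik\cdot\eta}W(nt-w\cdot k)$. Put $\mathcal I=(0,\infty)$ at an advancing point and $\mathcal I=(-\infty,0)$ at a receding point. The scheme becomes
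$$\mathrm iW'(y)=\sum_mf_m(q)\mathrm e^{\mathrm im\cdot\eta}\,(1_{\mathcal I}W)(y-m\cdot w),\qquad y\in\mathcal I. \tag{4.1}$$
At an advancing point we also require $W(0)=0$, because new nodes start from zero.

**Lemma 4.1.** *There are unimodular numbers $\zeta_E$, indexed by the real zeros of $g$, with the following property. For every incoming $E$, the problem above has a solution*
$$W(y)=\frac{\zeta_E\,\mathrm e^{-\mathrm iEy}}{|g'(E)|^{1/2}}+\sum_{E'\ \mathrm{outgoing}}C_v(E',E)\frac{\zeta_{E'}\,\mathrm e^{-\mathrm iE'y}}{|g'(E')|^{1/2}}+\rho(y),\qquad y\in\mathcal I,$$
*where $\rho$ is Lipschitz and $|\rho|+|\rho'|\le C\mathrm e^{-c|y|}$.*

*Proof.* The entire function $g(s)$ equals $-s+O(1)$ on horizontal strips. Choose $0<c<1/3$ such that its zeros in $|\operatorname{Im}s|\le3c$ are all real. In this strip,
$$G(s)=-\frac{g(s)(s^2+1)^r}{F_\lambda(s)F_\mu(s)}$$
is holomorphic and zero-free. It is positive on $\mathbb R$, and $\log G=O(1/|s|)$. Set
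$$K_+(s)=(s+\mathrm i)^{-r}\exp\Big(\frac1{2\pi\mathrm i}\int_{\operatorname{Im}s'=-2c}\frac{\log G(s')}{s'-s}\,ds'\Big),\qquad K_-(s)=\overline{K_+(\bar s)} .$$
By the Cauchy–Schwarz inequality, the integral is bounded for $\operatorname{Im}s\ge-c$. Hence $K_\pm$ is holomorphic in $\pm\operatorname{Im}s\ge-c$, with modulus comparable to $(1+|s|)^{-r}$. Cauchy's formula gives
$$g=-F_\lambda F_\mu K_+K_-\qquad\text{for }|\operatorname{Im}s|\le c. \tag{4.2}$$

We take $W(y)=\frac1{2\pi\mathrm i}\int\widehat W(s)\mathrm e^{-\mathrm isy}\,ds$, an $L^2$ Fourier integral along a horizontal line. The operator
$$\mathcal TW=\sum_mf_m(q)\mathrm e^{\mathrm im\cdot\eta}W(\cdot-m\cdot w)-\mathrm iW'$$
multiplies $\widehat W$ by $g$.

At an advancing point, with $E=\mu_k$, use the line $\operatorname{Im}s=c$ and
$$\widehat W=\frac{\sqrt{\beta_k}}{(s-\mu_k)F_\lambda K_+},\qquad g\widehat W=-\frac{\sqrt{\beta_k}\,F_\mu K_-}{s-\mu_k}.$$
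The first function is holomorphic and $O(|s|^{-2})$ above the line, so $W$ is continuous and vanishes for $y\le0$. The second is holomorphic and bounded below the line, so $\mathcal TW=0$ for $y>0$ by the Paley–Wiener theorem.

At a receding point, with $E=\lambda_j$, use the line $\operatorname{Im}s=-c$ and
$$\widehat W=\frac{\sqrt{\alpha_j}}{(s-\lambda_j)F_\mu K_-},\qquad g\widehat W=-\frac{\sqrt{\alpha_j}\,F_\lambda K_+}{s-\lambda_j}.$$
The first function is holomorphic and $O(|s|^{-1})$ below the line, and the second is holomorphic and bounded above it. Thus $W=0$ for $y>0$ and $\mathcal TW=0$ for $y<0$.

In both cases, move the line across the real axis. On $\mathcal I$ this writes $W$, up to a common sign, as a sum of residues plus a remainder $\rho\in\mathrm e^{-c|y|}L^2$. Equation (4.1) gives $\rho'\in\mathrm e^{-c|y|}L^2$, so $\rho=O(\mathrm e^{-c|y|})$. Using the equation again gives the same bound for $\rho'$.

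Finally, $|K_+|=|K_-|$ on $\mathbb R$, so (4.2) yields
$$|g'(\lambda_j)|=|F_\lambda'F_\mu K_\pm^2|(\lambda_j),\qquad |g'(\mu_k)|=|F_\lambda F_\mu'K_\pm^2|(\mu_k).$$
Substitution shows that the residues have the stated form. At an advancing point, $\zeta_\mu$ and $\zeta_\lambda$ are the phases of $1/(F_\lambda K_+)(\mu)$ and $1/(F_\lambda'K_+)(\lambda)$. At a receding point, $\zeta_\lambda$ and $\zeta_\mu$ are the phases of $1/(F_\mu K_-)(\lambda)$ and $-1/(F_\mu'K_-)(\mu)$. ∎

The nonreal zeros of $g$ affect only the phases and the remainder. This is why the reflection law is a finite formula.

### 4.2. Curved boundaries

Consider beams $\Psi_E$ along the rays through $(q,\theta_E)$, with phases $\phi_E$ and amplitudes $A_E$. We call them *matched* if the following hold.

- The functions $x\mapsto\phi_E(\tau(x),x)$ have the same second-order Taylor polynomial $\Phi$ at $x_0$.
- $A_E(t_0)=A_*\,\zeta_E\,\mathrm e^{\mathrm iEy_0}|g'(E)|^{-1/2}$ for a common constant $A_*$. Here $y_0=\|w(q)\|_1$ at an advancing point and $y_0=-\|w(q)\|_1$ at a receding point.

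A normalized beam on one of the rays extends to a matched family of normalized beams. Indeed, the gradient of $\phi_E(\tau(x),x)$ at $x_0$ is $\theta_E-Ew=\eta$. Its Hessian is $J_E^T\Gamma_EJ_E$ plus a real symmetric matrix independent of $\Gamma_E$, where
$$J_E=I-\partial_\theta f(q,\theta_E)\,w^T,\qquad\det J_E=-g'(E)\ne0 .$$
So $\Phi$ determines each $\Gamma_E$, with positive imaginary part, and $g'(E)^2\det\operatorname{Im}\Gamma_E$ does not depend on $E$. By (2.1), all the beams have the same limiting norm.

**Proposition 4.2.** *Let $(\Psi_E)$ be a matched family of normalized beams, and let $t_\pm=t_0\pm\ell_n$. With $E$ incoming and $E'$ outgoing,*
$$U(t_+,t_-)\Psi_E(t_-)=\sum_{E'}C_v(E',E)\Psi_{E'}(t_+)+o(1),$$
$$U(t_+,t_-)^*\Psi_{E'}(t_+)=\sum_{E}C_v(E',E)\Psi_E(t_-)+o(1).$$

*Proof.* Since $t_+-t_-\to0$, we may assume $b=0$. All functions below are cut off to a small fixed neighborhood of $x_0$, with exponentially small errors.

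**Step 1.** We construct an approximate solution. Write $x=k/n$ and
$$y=y(t,k)=n(t-\tau(x))-y_0,\qquad \Upsilon(k)=n^{-d/4}A_*\mathrm e^{\mathrm in\Phi(x)} .$$
Near $q$, each node changes status once. Up to $O(h)$, it does so at the supremum (advancing case) or infimum (receding case) of $\tau$ over $x+(-1/n,1/n)^d$. Thus the change occurs at
$$y=O(|x-x_0|+n^{-1/2}). \tag{4.3}$$

Fix an incoming $E$ and write $W=W_0+\rho$ as in Lemma 4.1. Extend $\rho$ to a Lipschitz function on $\mathbb R$ that vanishes at distance at least $1$ from $\mathcal I$. Put
$$\Xi=\Psi_E+\sum_{E'}C_v(E',E)\Psi_{E'},\qquad u=P(t)\big(\Xi+\Upsilon\rho(y)\big).$$
At the times $t_\pm$, the term $\Upsilon\rho(y)$ is $O(n^{-\infty})$, because $|y|\le n^\varepsilon$ then forces $|x-x_0|\ge c\ell_n$. By transversality, the incoming beam is concentrated on active nodes at $t_-$ and on inactive nodes at $t_+$. The reverse holds for the outgoing beams. It is therefore enough to prove that $u(t_+)-U(t_+,t_-)u(t_-)\to0$.

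**Step 2.** We estimate the residual. Between jumps,
$$\tfrac1n\partial_tu+\mathrm iPH_nu=P\big(\tfrac1n\partial_t+\mathrm iH_n\big)\Xi+\mathcal R,$$
$$\mathcal R=P\big[\Upsilon\rho'(y)+\mathrm iH_nP(\Upsilon\rho(y))-\mathrm iH_n(I-P)\Xi\big].$$
The term before $\mathcal R$ contributes $o(1)$, by (2.2).

Outside the region $\mathcal B=\{|x-x_0|\le\ell_n,\ |y|\le n^\varepsilon\}$, the vector $\mathcal R$ is $O(n^{-\infty})$ in $\ell^2$. For the terms containing $\rho$, this follows from the decay of $\Upsilon$ and $\rho$. The last term is supported where $|y|\le C$. There the distance from $x$ to the center of any beam is at least $c|x-x_0|-C/n$, since the matrices $J_E$ are invertible.

In $\mathcal B$ and at the neighboring nodes, we use the matching conditions and $\partial_t\phi_E=-E+O(\ell_n)$. Taylor expansion gives
$$\Xi=\Upsilon\big(W_0(y)+O(n^{-1/2+3\varepsilon})\big),$$
$$\Upsilon(k+m)=\Upsilon(k)\big(\mathrm e^{\mathrm im\cdot\eta}+O(\ell_n)\big),\qquad y(t,k+m)=y-m\cdot w+O(\ell_n),$$
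with $w=w(q)$. Exclude the values of $y$ within $C\ell_n$ of $0$ or of one of the finitely many numbers $m\cdot w$. For the other values, (4.3) shows that $k+m$ is active exactly when $y-m\cdot w\in\mathcal I$. At active nodes we obtain
$$\frac{\mathcal R}{\Upsilon}=\rho'(y)+\mathrm i\sum_mf_m(q)\mathrm e^{\mathrm im\cdot\eta}\big(1_{\mathcal I}\rho-1_{\mathbb R\setminus\mathcal I}W_0\big)(y-m\cdot w)+O(n^{-1/2+3\varepsilon}).$$
The main term vanishes, because $W$ solves (4.1) and $\mathcal TW_0=0$. The excluded values of $y$ have total length $O(\ell_n)$, and for them $|\mathcal R|\le C|\Upsilon|$. Since $dy=n\,dt$, the forcing $n\mathcal R$ has total mass $O(n^{-1/2+4\varepsilon})|\Upsilon(k)|$ at the node $k$, up to negligible terms.

When a node is removed, $u$ jumps exactly as the scheme prescribes. When a node is added, $u$ starts from $O(n^{-1/2+3\varepsilon})|\Upsilon(k)|$ instead of zero, because $W(0)=0$. As $\|\Upsilon\|$ is bounded, Lemma 2.2 bounds the effect of all these errors by
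$$C(n\ell_n)^{1/2}n^{-1/2+4\varepsilon}=O(n^{-1/5}).$$
This proves the first formula.

**Step 3.** We treat the adjoint. Time reversal changes the signs of both $f$ and $w$. It preserves the rays, the map $\Pi_q$, the matching of phases and (4.3). Steps 1 and 2 therefore show that $U(t_+,t_-)^*\Psi_{E'}(t_+)$ is, up to $o(1)$, a linear combination of the incoming packets $\Psi_E(t_-)$. The packets at the vertex have distinct momenta, so they are asymptotically orthonormal. The first formula now identifies the coefficients. ∎

*Proof of Theorem 1.1.* Use (2.3) along each edge. At each vertex, extend the arriving beam to a matched family and apply Proposition 4.2. There are finitely many steps, so the errors add up to $o(1)$. ∎

## 5. The singular values of the propagator

### 5.1. Proof of Theorem 1.2

The matrices $M_n$ are uniformly bounded, so it suffices to study the moments $d_n^{-1}\operatorname{tr}(M_n^*M_n)^p$. Theorem 1.1 does not apply directly, because some branches may undergo infinitely many reflections. We remove them by a perturbation of small trace norm.

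**Step 1.** We express traces through packets. Let
$$\varphi_z(k)=(\pi n)^{-d/4}\mathrm e^{-|k-nx|^2/2n}\,\mathrm e^{\mathrm ik\cdot\theta},\qquad O_n(\chi)=n^d\int_{\mathbb R^d\times\mathbb T^d}\chi(z)\,\varphi_z\varphi_z^*\,dz .$$
Integrating first in $\theta$ shows that $O_n(1)=I$. Hence $0\le O_n(\chi)\le I$ when $0\le\chi\le1$. If $\chi$ is bounded and continuous and $\Psi$ is a packet centered at $z_0$, then (2.1) gives
$$\|O_n(\chi)\Psi-\chi(z_0)\Psi\|^2\le n^d\int|\chi(z)-\chi(z_0)|^2|\langle\Psi,\varphi_z\rangle|^2dz\to0 .$$
The function $\|P(0)\varphi_z\|^2$ tends to $1$ on $X(0)$, and its integral is $d_n/n^d$. It therefore converges in $L^1$ to $1_{X(0)}$. For uniformly bounded matrices $Y_n$ on $\ell^2(\Lambda_n(0))$, it follows that
$$\frac{\operatorname{tr}Y_n}{d_n}=\frac1{\mathcal L^d(\Omega(0))}\int_{X(0)}\langle Y_n\varphi_z,\varphi_z\rangle\,dz+o(1). \tag{5.1}$$

**Step 2.** We insert cutoffs. Fix $p$ and $\epsilon>0$. Choose $R_0$ such that $\Omega(0)\cap\{|x|>R_0\}$ has measure less than $\epsilon$, and put $R=R_0+2pT\sup|\partial_\theta f|$.

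Take a partition $0=t_0<\dots<t_N=T$ of mesh at most $\Delta$ such that each set $\partial\mathcal Q\cap\{t=t_i\}$ is $\mathcal H^d$-null. Only countably many times have to be avoided. Call a point of $X(t_i)$ *good in the future* if its edge reaches time $t_{i+1}$ inside $\mathcal Q$, or ends earlier at a regular vertex all of whose outgoing edges do so. Define *good in the past* symmetrically. Let $G_i$ be the set of points that are good in both directions, with only one condition for $i=0,N$. It is open, by transversality and the simplicity of the zeros of $g$.

Up to a null set, a point that is not good in the future lies on an edge ending in $(t_i,t_{i+1})$ at a vertex incident to some edge of duration at most $\Delta$. Each edge is counted in this way for at most one $i$. The same holds for the past. By Lemma 3.2, the edges ending in a bounded region have finite measure. Each vertex has finitely many edges, all of positive duration. Dominated convergence therefore gives
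$$\sum_i\int_{(X(t_i)\setminus G_i)\cap\{|x|\le R\}}dz\longrightarrow0\qquad\text{as }\Delta\to0.$$

For small $\Delta$ we can thus choose continuous functions $\chi_i:\mathbb R^d\times\mathbb T^d\to[0,1]$ that vanish on the compact set $\{|x|\le R\}\setminus G_i$, equal $1$ for large $|x|$, and satisfy
$$\sum_i\int_{X(t_i)}(1-\chi_i)\,dz<\epsilon. \tag{5.2}$$
Put $O_{n,i}=P(t_i)O_n(\chi_i)P(t_i)$ and
$$M_n^\chi=O_{n,N}\,U(t_N,t_{N-1})\,O_{n,N-1}\cdots U(t_1,t_0)\,O_{n,0}.$$
This product and its subproducts have norm at most $\mathrm e^{CT}$.

The nonnegative matrix $P(t_i)-O_{n,i}$ has trace $n^d\int(1-\chi_i)\|P(t_i)\varphi_z\|^2dz$, and the integrand tends to zero when $(t_i,x)\notin\overline{\mathcal Q}$. Telescoping and using (5.2), we obtain for the trace norm
$$\limsup_n n^{-d}\|M_n-M_n^\chi\|_1\le C\epsilon .$$
Together with (5.1), this gives
$$\limsup_n\left|\frac{\operatorname{tr}(M_n^*M_n)^p}{d_n}-\frac1{\mathcal L^d(\Omega(0))}\int_{X(0)\cap\{|x|\le R_0\}}\big\langle(M_n^{\chi*}M_n^\chi)^p\varphi_z,\varphi_z\big\rangle dz\right|\le C_p\epsilon. \tag{5.3}$$

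**Step 3.** We prove (1). Fix $z$ in the domain of integration, and apply the factors of $(M_n^{\chi*}M_n^\chi)^p$ to $\varphi_z$ one at a time. All centers stay in $\{|x|\le R\}$. A packet centered outside $G_i$ is annihilated by $O_{n,i}$, up to $o(1)$. A packet centered in $G_i$ is propagated to the next or previous time by (2.3) and Proposition 4.2.

The result is a finite sum of Gaussian packets, up to $o(1)$. By Section 2.3, the integrand in (5.3) is therefore $\sum_lc_l\mathrm e^{\mathrm inS_l}+o(1)$, a finite sum with real $S_l$. It has a Cesàro limit, and so does the integral, by bounded convergence. Since $\epsilon$ is arbitrary, every moment has a Cesàro limit.

**Step 4.** We prove (2) for $A_n=I$ and $A'_n=I$. Put on the edge $z$ the beam that starts from $\varphi_z$, and move outwards in the tree. At each new vertex exactly one edge already carries a beam, and we extend it to a matched family. Thus every edge receives one normalized beam, and the beams are matched at all vertices. This is where acyclicity is used.

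For an edge $e$, let $\chi(e)$ be the product of the values of the $\chi_i$ at its positions at the times $t_i$ that it crosses. Let $\mathcal K^\chi$ be the matrix $\mathcal K$ with these additional factors. By (2.3) and Proposition 4.2, $M_n^\chi$ and its adjoint act on the beams met in Step 3 as $\mathcal K^\chi$ and its adjoint, up to $o(1)$. Packets on distinct initial edges are asymptotically orthogonal. Hence the integrand in (5.3) tends to $\langle(\mathcal K^{\chi*}\mathcal K^\chi)^p\delta_z,\delta_z\rangle$.

By (5.2), $\int(1-\chi(e))\,d\mathfrak m(e)<\epsilon$. Along the sequence $\epsilon=2^{-j}$ we therefore have $\chi(e)\to1$ on all edges of almost every component. The entries of $\mathcal K^\chi$ tend to those of $\mathcal K$ and are dominated by them in modulus. Dominated convergence in each row and column, together with Lemma 3.3, shows that $\mathcal K^\chi\to\mathcal K$ and $\mathcal K^{\chi*}\to\mathcal K^*$ strongly. Letting $\epsilon\to0$ in (5.3) gives all the moments of (1.2).

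**Step 5.** We add the uGLT factors. If $A_n$ and $A'_n$ are banded with continuous compactly supported coefficients, they and their adjoints act on packets through their symbols. The preceding argument then applies unchanged.

General bounded symbols are bounded almost everywhere limits of symbols of this kind, and the corresponding matrix-sequences converge a.c.s. to $\{A_n\}_n$ and $\{A'_n\}_n$. All the factors are uniformly bounded up to corrections of rank $o(n^d)$. So the products also converge a.c.s., and the left side of (1.2) passes to the limit [8]. The right side passes to the limit by strong convergence of the diagonal matrices and their adjoints on almost every component. ∎

### 5.2. Proof of Theorem 1.3

By Lemma 3.2, the set of all edges now has finite measure, and belonging to the same component is a countable measure-preserving equivalence relation. We use its Murray–von Neumann dimension [6, 7]. If $\mathcal U$ assigns measurably to each component a closed subspace of $\ell^2$ of its edges, then
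$$\dim\mathcal U=\int\|\operatorname{proj}_{\mathcal U}\delta_e\|^2\,d\mathfrak m(e).$$
In particular $\dim\ell^2(\mathcal F)=\mathfrak m(\mathcal F)$. For a bounded measurable field of operators, the dimension of the domain is the sum of the dimensions of the kernel and of the closure of the range.

By (1.2), $\mathcal L^d(\Omega(0))\,\nu((0,\infty))$ is the codimension of $\ker\mathcal K$ in $\ell^2(X(0))$.

**Step 1.** Every cut gives an upper bound. For $u^0\in\ell^2(X(0))$, let $\tilde u_e$ be the sum of $\operatorname{amp}(\gamma)u^0(z)$ over the broken rays $\gamma$ from an initial edge $z$ to the beginning of $e$. By Lemma 3.3 this sum converges absolutely, since each $z$ occurs at most once. Integrating the bound of that lemma in $t$ gives
$$\sum_e|e|\,|\tilde u_e|^2\le C\|u^0\|^2, \tag{5.4}$$
where $|e|$ is the duration of $e$. Thus the condition $\tilde u=0$ on a set $\mathcal F$ has codimension at most $\mathfrak m(\mathcal F)$. If $\mathcal F$ is a cut, this condition implies $\mathcal Ku^0=0$, as one sees by grouping broken rays according to their last edge in $\mathcal F$.

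**Step 2.** We describe the kernel by local equations. Let $\kappa_e=\exp\int_e\operatorname{Re}b$. For an edge $e'$ leaving a vertex $v$, set
$$(\mathcal Du)_{e'}=u_{e'}-\sum_{e\text{ incoming at }v}C_v(e',e)\kappa_eu_e .$$
The operator $\mathcal D$ is bounded on $\ell^2$. Let $\mathcal N$ be the space of square-summable solutions of $\mathcal Du=0$ that vanish on the final edges. We claim that $\dim\mathcal N=\dim\ker\mathcal K$.

Let $\mathcal F_\Delta$ be the set of edges of duration less than $\Delta$. If $u^0\in\ker\mathcal K$ and $\tilde u$ vanishes on $\mathcal F_\Delta$, then $\tilde u\in\mathcal N$ by (5.4).

Conversely, let $u\in\mathcal N$ vanish on $\mathcal F_\Delta$, and let $u^0$ be its restriction to the initial edges. Iterating $\mathcal Du=0$ finitely many times expresses $u_e$ as the sum over the broken rays that avoid $\mathcal F_\Delta$ before $e$. The other broken rays, grouped according to their first edge in $\mathcal F_\Delta$, contribute zero to $\tilde u_e$. So $u=\tilde u$, and $u^0\in\ker\mathcal K$.

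Hence $\mathcal N$ and $\ker\mathcal K$ have isomorphic subspaces of codimension at most $\mathfrak m(\mathcal F_\Delta)$. This measure tends to zero with $\Delta$, which proves the claim.

**Step 3.** We construct an optimal cut. Let $\mathcal A$ be the set of edges on which some element of $\mathcal N$ is nonzero. Let $\mathcal S$ be the set of vertices incident to $\mathcal A$, and $\mathcal O$ the set of edges leaving $\mathcal S$. Then $\mathcal A\subset X(0)\sqcup\mathcal O$, and $\mathcal N$ is the kernel of $\mathcal D:\ell^2(\mathcal A)\to\ell^2(\mathcal O)$. We show that this operator has dense range.

Let $y\in\ell^2(\mathcal O)$ be orthogonal to the range, and extend it by zero. For $e$ incoming at $v$, put $\hat y_e=\kappa_e\sum_{e'}C_v(e',e)y_{e'}$. Orthogonality means that $y=\hat y$ on $\mathcal A$. For $u\in\mathcal N$, the summable function $j_e=u_e\bar y_e$ therefore satisfies
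$$\sum_{\text{outgoing}}j_{e'}=\sum_{\text{incoming}}j_e$$
at every vertex. It vanishes on the initial and final edges. Removing any other edge $e$ splits its tree into two parts. Summing the identity over the vertices of one part gives $j_e=0$. Thus $y=\hat y=0$ on $\mathcal A$.

Let $v\in\mathcal S$ have $n_-$ incoming and $n_+$ outgoing edges. Since no minor of $C_v$ vanishes, a nonzero solution of the equations at $v$ has at most $n_--1$ zero entries. So at least $n_++1$ edges at $v$ belong to $\mathcal A$. The vector formed by $y$ on the outgoing edges and $\hat y$ on the incoming ones thus has more than $n_+$ zeros. By the same property of $C_v^T$, it vanishes. Hence $y=0$.

It follows that $\dim\mathcal N=\mathfrak m(\mathcal A)-\mathfrak m(\mathcal O)$. The set $\mathcal F=(X(0)\sqcup\mathcal O)\setminus\mathcal A$ therefore has measure $\mathcal L^d(\Omega(0))-\dim\ker\mathcal K$. It is a cut: a broken ray from time $0$ to time $T$ ends outside $\mathcal A$, and its first edge outside $\mathcal A$ belongs to $\mathcal F$. ∎

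## 6. Acyclic motions

Two distinct edges at a vertex over $q$ have momenta $\theta$ and $\theta'$ which, after a suitable choice of lifts, satisfy
$$\theta'-\theta=\big(f(q,\theta')-f(q,\theta)\big)w(q),\qquad f(q,\theta')\ne f(q,\theta).$$
We use this form of the reflection law in both parts of the proof.

### 6.1. Generic motions

Let $\psi_1,\psi_2,\dots$ list the monomials in $(t,x)$ multiplied by $\mathrm e^{-t^2-|x|^2}$. Choose any $c_j>0$ such that $\sum_jc_j\|\psi_j\|_{C^k}<\infty$ for every $k$ and $\sum_jc_j\|\psi_j\|_\infty\le1$. With $\omega_j$ independent and uniform in $[-1,1]$, put
$$\varrho_\omega=\varrho+\sum_jc_j\omega_j\psi_j. \tag{6.1}$$
By Hermite interpolation, the monomials of degree at most $2N$ suffice to prescribe values and gradients at any $N$ distinct points.

*Proof of Theorem 1.4(1).* By parametric transversality, zero is almost surely a regular value of $\varrho_\omega$, of $(\varrho_\omega,\partial_t\varrho_\omega)$, and of $\varrho_\omega(t,\cdot)$ for $t=0,T$. The motion is then admissible, with $Z$ the part of the boundary where $\partial_t\varrho_\omega=0$ or $t\in\{0,T\}$.

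Every cycle contains a path without backtracking whose vertices lie over points $q_0,\dots,q_N$, where $q_N=q_0$ and $q_0,\dots,q_{N-1}$ are distinct. Here $N\ge2$, since time is strictly monotone along an edge. By Lemma 3.2, it suffices to show, for each $N$, that the first rays of such paths almost surely form a null set. Let $\omega'$ consist of the coefficients of the monomials of degree at most $2N$, and fix the other coefficients.

We first consider configurations with no reference to a boundary. Choose $(q_0,\theta_0)\in\mathbb R^{1+d}\times\mathbb R^d$ and, for $1\le j<N$, a time $t_j$ and a momentum $\theta_j\in\mathbb R^d$. Let $(q_j,\theta_j^-)$ be the point at time $t_j$ on the ray through $(q_{j-1},\theta_{j-1})$. Require that the $q_j$ be distinct and that $f(q_j,\theta_j)\ne f(q_j,\theta_j^-)$. These configurations form an open set $\mathcal Y$ of dimension $2d+1+(N-1)(d+1)$.

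The configurations whose last ray passes through $q_0$ form a null set $\mathcal Y_0$. To see this, fix all variables except $(t_{N-1},\theta_{N-1})$. The map from these $d+1$ variables to the last ray is an immersion wherever the last two rays have different velocities at $q_{N-1}$. This holds almost everywhere, because $f(q_{N-1},\cdot)$ is a nonconstant trigonometric polynomial. The rays through $q_0$ form a manifold of dimension only $d$, so their preimage is null.

Put $w_j=(\theta_j-\theta_j^-)/(f(q_j,\theta_j)-f(q_j,\theta_j^-))$. A configuration that occurs in the motion $\{\varrho_\omega>0\}$ satisfies
$$\varrho_\omega(q_j)=0\quad(0\le j<N),\qquad \nabla_x\varrho_\omega(q_j)+w_j\,\partial_t\varrho_\omega(q_j)=0\quad(1\le j<N).$$
These are $N+(N-1)d$ affine equations in $\omega'$, and they have full rank. The pairs formed by a configuration and a solution $\omega'$ thus form a manifold $\mathcal Z$ of dimension $2d+\dim\omega'$, and the projection $\mathcal Z\to\mathcal Y$ is a submersion. The preimage of $\mathcal Y_0$ is therefore null in $\mathcal Z$.

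The map sending a point of $\mathcal Z$ to the pair (first ray, $\omega'$) is a smooth map between manifolds of equal dimension. It sends null sets to null sets, and Fubini's theorem concludes the proof. ∎

### 6.2. Semialgebraic motions

We work in the field $\mathbb K$ of meromorphic germs in $2d$ variables. Ax's theorem [2, Theorem 3] states that, if the analytic germs $y_1,\dots,y_N$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,\mathrm e^{y})\ge N+\operatorname{rank}(\partial y).$$
Adjoining a germ that raises the rank of the Jacobian also raises the transcendence degree. Hence, for any further tuple of germs $x$,
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x,y,\mathrm e^y)\ge N+\operatorname{rank}\partial(x,y). \tag{6.2}$$

*Proof of Theorem 1.4(2).* The functions $\tau$ are smooth and semialgebraic, hence analytic and algebraic. Rays are straight lines with constant momentum.

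Consider a path $e_1,v_1,e_2,v_2,\dots$ without backtracking. Let $x_j$ be the position of $v_j$, let $w_j$ be the value of $w$ there, and let $\theta_j$ be the lifted momentum of $e_j$. Then
$$\theta_{j+1}-\theta_j=\big(f(\theta_{j+1})-f(\theta_j)\big)w_j. \tag{6.3}$$
By the implicit function theorem, all these quantities are analytic germs in $(x_1,\theta_1)$. Each pair $(x_j,\theta_j)$ or $(x_j,\theta_{j+1})$ is a coordinate system.

We claim that *the components of $\theta_1,\dots,\theta_N$ are linearly independent over $\mathbb Q$ modulo constants.* For $N>1$ this implies that $\theta_N-\theta_1\in2\pi\mathbb Z^d$ only on a null set. Countably many analytic families contain all paths, so the claim proves acyclicity. The claim is clear for $N=1$. We assume it for $N$ and write $\theta'=\theta_{N+1}$.

**Step 1.** We find independent variables. Let $z_j=\mathrm e^{\mathrm i\theta_j}$ and $z'=\mathrm e^{\mathrm i\theta'}$, componentwise. Let $\mathbb L_0$ be the algebraic closure of $\mathbb C(x_1,z_1,\dots,z_N)$ in $\mathbb K$, and let $\mathbb L=\mathbb L_0(\theta_1)$.

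Each of $x_{j-1}$ and $x_j$ is algebraic over the other one together with $\nabla f(\theta_j)$, being obtained by intersecting a line transversally with an algebraic hypersurface. Thus $x_j$, $w_j$ and, by (6.3), $\theta_j-\theta_1$ have components in $\mathbb L_0$ for $j\le N$. By (6.2), $\operatorname{trdeg}\mathbb L\ge Nd+2d$. So equality holds, and the components of $\theta_1,x_1,z_1,\dots,z_N$ are algebraically independent.

In particular, $x_N,z_1,\dots,z_N$ is a transcendence basis of $\mathbb L_0$. The tuple $z_1,x_1,\dots,x_N$ is another one. Indeed, $z_j$ is algebraic over $\nabla f(\theta_j)$ because $\det f''\not\equiv0$, and this velocity is algebraic over $x_{j-1},x_j$.

**Step 2.** One linear relation forces $d$ relations. Let $V\subset\mathbb Q^d$ consist of the vectors $k$ such that $k\cdot\theta'$ is, modulo constants, a rational combination of the components of $\theta_1,\dots,\theta_N$. Suppose that $V\ne0$, and take $0\ne k\in V$. Since $k\cdot w_N\not\equiv0$, equation (6.3) gives $f(\theta')\in\mathbb L$, and then $\theta'\in\mathbb L^d$. By (6.2),
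$$\operatorname{trdeg}_{\mathbb L}\mathbb L(z')\ge d-\dim V .$$
This degree is the dimension of the span of the Kähler differentials $dz'_l/z'_l$ relative to $\mathbb L$. They satisfy the linear relations with coefficients in $V$. They also satisfy the relation with coefficients $\nabla f(\theta')$, because $f(\theta')\in\mathbb L$. Hence $\nabla f(\theta')$ lies in the $\mathbb K$-span of $V$. Its range has nonempty interior, so $V=\mathbb Q^d$.

We can therefore write $\theta'=c+\sum_{j\le N}Q_j\theta_j$ with rational matrices $Q_j$. Then $z'\in\mathbb L_0^d$, and (6.3) gives $\theta'-\theta_N\in\mathbb L_0^d$. The components of $\theta_1$ are independent over $\mathbb L_0$, so $\sum_jQ_j=I$. Let $a$ be the least index with $Q_a\ne0$. Using (6.3) again,
$$\big(f(\theta')-f(\theta_N)\big)w_N=c-\sum_{j=a}^{N-1}Q_j\sum_{l=j}^{N-1}\big(f(\theta_{l+1})-f(\theta_l)\big)w_l. \tag{6.4}$$

**Step 3.** We reach a contradiction. If $a=N$, then $(f(\theta_N+c)-f(\theta_N))\,w(x_N)=c$, and the scalar factor is nonzero. Since $(x_N,\theta_N)$ are coordinates, $w$ is locally constant, contrary to the hypothesis.

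Suppose that $a<N$. Consider the derivations $D_l=\mathrm iz_{a,l}\,\partial/\partial z_{a,l}$ of $\mathbb L_0$, defined through the basis $x_N,z_1,\dots,z_N$. They annihilate $w_a,\dots,w_N$, which are algebraic over $x_N,z_{a+1},\dots,z_N$. Applying them to (6.4) gives the matrix identity
$$w_N\,\big(Q_a^T\nabla f(\theta')\big)^T=(Q_aw_a)\,\nabla f(\theta_a)^T .$$
The right side is nonzero, since $w_a$ is not confined to a linear hyperplane. So there is a nonzero germ $\vartheta$ with
$$Q_aw_a=\vartheta\,w_N,\qquad Q_a^T\nabla f(\theta')=\vartheta\,\nabla f(\theta_a).$$
The first identity shows that $\vartheta$ is real at real points and that $D_l\vartheta=0$. Applying the $D_l$ repeatedly to the second shows that all derivatives at $s=0$ of
$$s\longmapsto f(\theta'+Q_as)-\vartheta f(\theta_a+s)$$
vanish, so this function is constant on $\mathbb R^d$. Comparing Hessians shows that $Q_a$ is invertible. Comparing the oscillations of the two terms then gives $\vartheta=\pm1$.

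Thus $w_N=\pm Q_aw_a$ is algebraic over both $\mathbb C(x_N)$ and $\mathbb C(x_a)$. These fields are independent by Step 1, so $w_N$ is constant, again a contradiction. Hence $V=0$, and the induction is complete. ∎

## 7. Applications

For $b=0$ and an acyclic motion, the second moment of (1.2) reads
$$\lim_{n\to\infty}\frac{\|M_n\|_F^2}{d_n}=\frac1{\mathcal L^d(\Omega(0))}\int_{X(0)}\sum_{\gamma\text{ from }z}\operatorname{amp}(\gamma)^2\,dz,$$
where the sum runs over the broken rays that reach time $T$. The left side is the fraction of the energy of white-noise data that the scheme retains. In simple geometries, the entire distribution is explicit.

**Example 7.1 (A wall that moves out and returns).** Take centered differences for $u_t+u_x=0$, so that $f=\sin\theta$ and $b=0$. Let
$$\Omega(t)=\big(-1-2t,\ \min\{t/2,\ 5/2-2t\}\big),\qquad T=5/4 .$$
All the domains contain $\Omega(0)=(-1,0)$, and every Crank–Nicolson factor is unitary. The product of the symbols would therefore predict $\nu=\delta_1$.

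On the two walls of speed $2$, the map $\Pi_q$ is a diffeomorphism, and there is no reflection. On the wall $x=t/2$ we have $\Pi_q(\theta)=\theta-2\sin\theta$. The incoming momenta are those with $|\theta|<\pi/3$. Each has exactly two companions, $\theta_-\in(-\pi,-\pi/3)$ and $\theta_+\in(\pi/3,\pi)$. By (1.1), the energy is divided in the proportions
$$p_-=\frac{\theta_+-\theta}{\theta_+-\theta_-},\qquad p_+=\frac{\theta-\theta_-}{\theta_+-\theta_-}.$$
Every component is a star or a single edge, and contains at most one initial edge. By Theorem 1.2, $\nu$ is the distribution of a scalar function $\kappa\geq0$ on $X(0)$. With $s=-x/(\cos\theta-1/2)$,
$$\kappa(x,\theta)^2=\begin{cases}\displaystyle\sum_\pm p_\pm\,1\{s/2+(5/4-s)\cos\theta_\pm<0\}&\text{if }|\theta|<\pi/3\text{ and }s<1,\\[2mm]1\{x+\tfrac54\cos\theta<0\}&\text{otherwise.}\end{cases}$$
For small $\theta\ne0$, the numbers $\cos\theta_\pm$ are negative and different, so exactly one branch survives for an interval of values of $s$. The functions $p_\pm$ are analytic and nonconstant. Hence $\nu$ has a nonzero absolutely continuous part in $(0,1)$.

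**Example 7.2 (Curved motions).** Let $d\ge2$, and let $f=\sum_lc_l\sin\theta_l$ or $f=\sum_lc_l\cos\theta_l$, with nonzero constants $c_l$. Theorem 1.4(2) applies to a ball translating with any nonzero constant velocity. It also applies to a ball with fixed center whose radius is a nonconstant polynomial in $t$, positive on $[0,T]$. Theorems 1.2 and 1.3 hold for both motions.

In the plane, Theorem 1.4(2) also applies to the unbounded travelling profile
$$\Omega(t)=\Big\{x:\ |x_2|<\frac1{1+(x_1-t)^2}\Big\},$$
where $w_1=1$ and $w_2$ is nowhere locally constant. Its propagator therefore has the distribution (1.2).

## 8. Conclusions and open problems

For the schemes and the acyclic motions considered here, spectral information passes through the whole time evolution. It is carried by an operator on the trees of reflected rays, on which uGLT symbols act as diagonal matrices. Several questions remain.

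**(a)** Our schemes are scalar and local, and the whole boundary moves. The water waves problem mentioned in [1] has a fixed bottom and a nonlocal operator, and is not covered. Matrix-valued symbols would require a matrix factorization in Lemma 4.1.

**(b)** We have assumed $h=o(n^{-3/2})$. At a fixed Courant number, the temporal frequency is defined only modulo a period. We then expect infinitely many reflected rays at each vertex, and the corresponding law remains to be found.

**(c)** In the presence of cycles we have proved only Cesàro convergence. The proof shows that the possible obstruction consists of the phases $\mathrm e^{\mathrm inS}$ of closed paths. It would be useful to characterize the motions for which $\nu_n$ itself converges.

**(d)** If $\Omega(T)=\Omega(0)$, the propagator is square, and one may ask for its eigenvalue distribution. This requires control of small singular values beyond the a.c.s. scale.

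## References

1. A. Adriani, A. J. A. Schiavoni-Piazza, *The $*$-algebra of unbounded GLT: construction and theoretical foundations*, arXiv:2602.23879.
2. J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971), 252–268.
3. G. Barbarino, *A systematic approach to reduced GLT*, BIT 62 (2022), 681–743.
4. U. Biccari, E. Zuazua, *Gaussian beam ansatz for finite difference wave equations*, Found. Comput. Math. (2025).
5. C. Bordenave, M. Lelarge, J. Salez, *The rank of diluted random graphs*, Ann. Probab. 39 (2011), 1097–1121.
6. J. Feldman, C. C. Moore, *Ergodic equivalence relations, cohomology, and von Neumann algebras. II*, Trans. Amer. Math. Soc. 234 (1977), 325–359.
7. D. Gaboriau, *Invariants $\ell^2$ de relations d'équivalence et de groupes*, Publ. Math. IHÉS 95 (2002), 93–150.
8. C. Garoni, S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vols. I and II, Springer, 2017 and 2018.
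9. M. Gu, S. C. Eisenstat, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl. 16 (1995), 172–191.
10. D. Jakobson, Y. Safarov, A. Strohmaier, *The semiclassical theory of discontinuous systems and ray-splitting billiards*, with an appendix by Y. Colin de Verdière, arXiv:1301.6783.
11. D. J. Mason, M. F. Borunda, E. J. Heller, *Husimi maps in lattices*, arXiv:1206.1013.
12. V. Petkov, L. Stoyanov, *Geometry of Reflecting Rays and Inverse Spectral Problems*, Wiley, 1992.
13. J. Ralston, *Gaussian beams and the propagation of singularities*, in Studies in Partial Differential Equations, MAA Stud. Math. 23 (1982), 206–248.
14. L. I. Slepyan, *Models and Phenomena in Fracture Mechanics*, Springer, 2002.
15. L. N. Trefethen, *Instability of difference models for hyperbolic initial boundary value problems*, Comm. Pure Appl. Math. 37 (1984), 329–367.
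16. H. Zhou, Y. Mori, L. Yao, *A Cartesian grid method for advection-diffusion equations with Robin boundary conditions on moving domains*, arXiv:2607.26341.
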